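# The memory capacity of scalable Hopfield networks with delayed links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many input–output associations a Hopfield network of $N$ neurons can store if it must be $\mathcal L_\infty$-scalable input-to-state stable about each stored equilibrium. We assume that every link, self-loops included, has the same delay $\tau\le1$, that the leak rates are bounded, and that the activations satisfy a mild regularity condition. Weights, wiring and the use of hidden neurons are unrestricted. When half of the neurons are outputs, we prove that the capacity is $O(\tau^{-2}\log(2/\tau)\log N)$. For $\tau\ge N^{-1/2}$, we design networks with absolute scalability constants that store order $\tau^{-2}\log(2N\tau^2)$ associations. This order is optimal among networks whose only cycles are self-loops. Up to logarithmic factors, the capacity therefore follows an inverse-square law in the delay, and it becomes linear in $N$ at $\tau=N^{-1/2}$.

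## I. Introduction

Associative memories are made large because their capacity grows with their size: a Hebbian network of $N$ neurons holds about $0.14N$ patterns [2]. Large networks, however, can amplify disturbances. Xie, Russo and Middleton [1] use this tension to motivate *scalability*, a bound on the worst deviation of any neuron that is uniform in $N$. They give sufficient conditions for the scalability of delayed Hopfield networks that receive a constant input and return an equilibrium.

This raises a question that appears not to have been asked: **how much memory does a network gain from its extra neurons if it has to remain scalable?** We answer it, up to logarithmic factors, when all links are delayed, as they are in both Hopfield examples of [1].

Two effects determine the answer. No feedback can react to a perturbation within one delay, so scalability limits the total effective weight entering a neuron to $O(1/\tau)$. Scalability also prevents details smaller than a fixed disturbance level from affecting the output. Together, these effects leave each neuron with roughly $\tau^{-2}\log N$ usable bits, although it has $N$ weights.

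*Related work.* Research on scalable input-to-state stability has concentrated on certificates, from [3] and [1] to the recent vector Razumikhin functions of [4]. It does not address storage. In neuroscience, [5] relates noise-robust storage to the balance of excitation and inhibition, and [6] shows that delays limit the strength of stabilizing feedback.

The closest technical results come from learning theory. Bartlett [7] bounds the capacity of feedforward networks with $\ell_1$-bounded weights, logarithmically in the input dimension but exponentially in the depth. Here no weight bound is assumed, and the effective depth is of order $1/\tau$. The bounds of [8] for noisy recurrent networks are logarithmic in time but proportional to the number of weights, which is $N^2$ here. We borrow from [9] the idea of describing a predictor by the mistakes of an online learner. Joshi et al. [10] use the corresponding sequential covers for iterated maps on finite alphabets. Our addition is that scalability both supplies the weight bound and stops the learner's errors from accumulating, since it lets us treat them as disturbances.

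*Statement of the contributions.* Let there be $m$ output neurons and put $\rho=N/m$. Under the assumptions in the abstract:

- we bound the capacity of scalable networks with arbitrary wiring by $O(\rho\log(2\rho/\tau)\,\tau^{-2}\log N)$;
- we sharpen this to $O(\rho\log(2\rho)\,\tau^{-2}\log(2+N\tau^2))$ for *cascades*, whose only cycles are self-loops;
- we design cascades, with absolute scalability constants, that attain the second bound in two ranges: $\rho=2$ with $\tau\ge N^{-1/2}$, and $2\le\rho\le3\tau^{-1/2}$ with $\tau\ge N^{-1/4}$. In the latter range they are optimal in order among *all* networks when $\rho$ is at least a fixed positive power of $1/\tau$;
- we show that, for $\rho=2$, networks meeting the conditions of [1] with fixed margins have capacity of order $\log N$, however short the delay.

## II. Mathematical preliminaries

We write $|\cdot|_p$ for the vector $p$-norm, $\|d\|=\sup_t|d(t)|_\infty$, and $\operatorname{osc}(g;I)=\sup_Ig-\inf_Ig$. The classes $\mathcal K$ and $\mathcal{KL}$ are the usual ones. Logarithms are natural unless a base is shown.

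For $M>0$, the number of $\nu\in\mathbb Z^Q$ with $|\nu|_1\le M$ is at most $e^{H(Q,M)}$, where
$$H(Q,M):=M\log(e+2eQ/M).\tag{1}$$
Indeed, splitting $\nu$ into positive and negative parts bounds this number by $\binom{2Q+\lfloor M\rfloor}{\lfloor M\rfloor}$, and $H$ increases with $M$.

*Useful results.* The first lemma is a form of the mistake bound for multiplicative updates [11], [12]. The second is a form of Maurey's sampling argument (see [13]). Both are proved in the Appendix. In both, $w\in\mathbb R^N$, $|w|_1\le W$ and $\delta>0$. We put $\Phi(\theta)=\log\sum_{j=1}^N2\cosh\theta_j$ and note that $|\nabla\Phi|_1\le1$.

**Lemma 1.** *Let $\theta_0=0$ and $\theta_{k+1}=\theta_k+(\delta/W)a_k$ for $k=0,\dots,M-1$, where $|a_k|_\infty\le1$ and $\langle w-W\nabla\Phi(\theta_k),a_k\rangle>\delta$. Then $M\le2(W/\delta)^2\log(2N)$.*

**Lemma 2.** *Let $a^1,\dots,a^P\in[-1,1]^N$ and $\lambda\ge1$, and let $\ell\ge2\lambda(W/\delta)^2$ be an integer. There are $\nu\in\mathbb Z^N$ and $\pi\in\mathbb Z^P$, with $|\nu|_1\le\ell$ and $|\pi|_1\le4Pe^{-\lambda}$, such that*
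$$\big|\langle w,a^\mu\rangle-(W/\ell)\langle\nu,a^\mu\rangle-\delta\pi_\mu\big|\le\delta\qquad\text{for all }\mu.$$

The third lemma is due to Litvak, Pajor, Rudelson and Tomczak-Jaegermann [14]. We use it as stated in [15, Theorem 1.2], with $\alpha=1/2$.

**Lemma 3.** *There are absolute constants $\epsilon_0,C_0>0$ with the following property. Let $P\le\epsilon_0n$, and let $\Xi$ be a $P\times n$ matrix of independent uniform signs. With probability at least $1-2e^{-\epsilon_0\sqrt{nP}}$, every $v\in\mathbb R^P$ equals $\Xi w$ for some $w$ with*
$$|w|_1\le C_0\max\Big\{|v|_\infty,\ |v|_2\big/\sqrt{\log(en/P)}\Big\}.$$

## III. Statement of the storage problem

We study the Hopfield model of [1] without delay-free links:
$$\dot x_i=-c_ix_i+\sum_{j=1}^Nb_{ij}\,g_j(x_j(t-\tau))+u_i+\xi_i+d_i(t),\qquad i=1,\dots,N.\tag{2}$$
Here $N\ge2$, $0<\tau\le1$, $u$ is a bias, and the constant input $\xi$ is called the *key*. Disturbances are bounded and piecewise continuous, and initial histories are continuous. For fixed $\bar c,\kappa\ge1$ we assume:

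- **A1.** $0<c_i\le\bar c$.
- **A2.** Each $g_j$ is locally Lipschitz, and $|g_j'(s)|\le\kappa\operatorname{osc}(g_j;[s-1,s+1])$ for almost every $s$.

The network is a *cascade* if its neurons can be ordered so that $b_{ij}=0$ for $j>i$.

**Remark 1.** A2 is unchanged when $g_j$ is multiplied by a constant, so it places no restriction on the weights. It holds with $\kappa=2$ for $\tanh$ and the logistic function. It holds with $\kappa=1$ for convex functions, such as ReLU, and for continuous piecewise linear functions whose pieces have length at least one.

### A. Design goal

Neurons $1,\dots,m$ are the outputs, and $\rho=N/m$. Fix keys $\xi^1,\dots,\xi^P\in[-1,1]^N$, together with $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$. A *table* is an array $\eta\in\{\pm1\}^{P\times m}$ of desired outputs.

**Definition 1.** Network (2) *stores $\eta$ scalably* if, for each key $\xi^\mu$, it has an undisturbed equilibrium $x^\mu$ such that $\eta_i^\mu x_i^\mu\ge1/2$ for $i\le m$, and all solutions with this key satisfy
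$$|x(t)-x^\mu|_\infty\le\beta\Big(\sup_{-\tau\le s\le0}|x(s)-x^\mu|_\infty,\ t\Big)+\gamma(\|d\|),\qquad t\ge0.\tag{3}$$
The *capacity* $P^*$ is the largest $P$ for which, with some choice of keys, at least half of the $2^{Pm}$ tables are stored scalably by networks satisfying A1–A2. Allowing only cascades defines $P^*_{\rm casc}$.

**Remark 2.** With $\beta$ and $\gamma$ independent of $N$, (3) is the $\mathcal L_\infty$-sISS property of [1]. It is required only at the stored keys. The whole network, activations included, may depend on the table. The keys may not, since they could otherwise contain the answers.

## IV. Technical results

Put
$$R_0=\gamma(2),\qquad R=R_0+\beta(R_0,0)+\gamma(1)+1,$$
$$W=\frac{2(1+\bar c)}{\tau}\big(R+1+\beta(R+1,0)\big).$$
Choose $\delta\in(0,1/8]$ with $\gamma(8\delta)\le1/8$, and $T\ge1$ with $\beta(R_0,T)\le1/8$. Finally, let $A=W/\delta$. For fixed $\beta,\gamma,\bar c$, the number $A$ is a constant multiple of $1/\tau$. In this section, $C$ denotes constants that depend only on $\kappa$.

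**Proposition 1.** *Under A1–A2, for any keys, the number of tables that can be stored scalably is at most*
$$\exp\Big(CNA^2\log N\,\log\big(2+TP/\log N\big)\Big).\tag{4}$$
*Consequently,*
$$P^*\le C\rho A^2\log(\rho AT)\log N.\tag{5}$$

**Remark 3.** The bound is explicit, so it also applies when $\beta$ and $\gamma$ vary with $N$. For example, fix $\tau$, $\rho$, $\gamma$ and the overshoot $\beta(\cdot,0)$. Even if the settling time $T$ may grow polynomially in $N$, the capacity is $O(\log^2N)$.

The proof starts from a necessary condition for scalability. We use the coordinates $z=x-x^1$, and write $z^\mu=x^\mu-x^1$ and $\zeta^\mu=\xi^\mu-\xi^1$.

**Lemma 4.** *Suppose that (2) satisfies A1–A2 and stores a table scalably. Then $|z^\mu|_\infty\le R_0$. Moreover, whenever $|z(t-\tau)|_\infty\le R$, the dynamics with key $\xi^\mu$ read*
$$\dot z_i=-c_iz_i+\sum_jw_{ij}\phi_j(z_j(t-\tau))+\zeta_i^\mu+d_i.\tag{6}$$
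*Here each $\phi_j:[-R,R]\to[-1,1]$ is $\kappa$-Lipschitz with $\phi_j(0)=0$. Each row satisfies $|w_i|_1\le W$, and $w_{ij}=0$ whenever $b_{ij}=0$.*

*Proof.* The constant $x^1$ solves (2) with key $\xi^\mu$ and disturbance $-\zeta^\mu$. Letting $t\to\infty$ in (3) gives $|z^\mu|_\infty\le\gamma(2)$.

Let $F_i(v)=\sum_jb_{ij}\big(g_j(x_j^1+v_j)-g_j(x_j^1)\big)$. Take the key $\xi^1$, no disturbance, and a constant history $z\equiv v$ with $|v|_\infty\le R+1$. Then
$$z_i(\tau)=e^{-c_i\tau}v_i+\frac{1-e^{-c_i\tau}}{c_i}F_i(v).$$
The last coefficient is at least $\tau/(1+c_i\tau)\ge\tau/(1+\bar c)$, so (3) gives $|F_i(v)|\le W/2$.

Put $o_j=\operatorname{osc}(g_j;[x_j^1-R-1,x_j^1+R+1])$. Since $F_i$ is a sum of functions of separate variables, its oscillation on $[-R-1,R+1]^N$ equals $\sum_j|b_{ij}|o_j$. This sum is therefore at most $W$. Set $w_{ij}=b_{ij}o_j$ and $\phi_j(s)=(g_j(x_j^1+s)-g_j(x_j^1))/o_j$, with $\phi_j=0$ if $o_j=0$. The Lipschitz bound follows from A2. ∎

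*Proof of Proposition 1.* For each storable table, fix a network that stores it. We build a short record from which the table can be recovered, given the keys and the constants above.

*Step 1: the header.* For each neuron we record the following.

- A number $\hat c_i\in[0,\bar c]$ within $\delta/R$ of $c_i$.
- A function $\hat\phi_i:[-R,R]\to[-1,1]$ within $1/A$ of $\phi_i$. To obtain it, sample $\phi_i$ at the multiples of $1/(2\kappa A)$, round the values toward zero to multiples of $1/(2A)$, and use the nearest sample. Adjacent samples differ by at most one unit, so there are at most $3^{4\kappa RA}$ possibilities.
- For $i\le m$, a number $\hat\chi_i$ within $1/8$ of $\chi_i$, where $\chi_i$ is $x_i^1$ clipped to $[-R_0-1,R_0+1]$.

The numbers are taken from fixed grids. Since $R\le A$ and $\bar cR/\delta\le A$, there are at most $e^{CNA^2}$ headers.

Whether or not clipping occurs, $|z_i^\mu|\le R_0$ implies $\eta_i^\mu(\chi_i+z_i^\mu)\ge1/2$. Hence
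$$|v-z^\mu|_\infty\le1/4\quad\Longrightarrow\quad\eta_i^\mu=\operatorname{sign}(\hat\chi_i+v_i)\ \text{ for all }i\le m.\tag{7}$$

*Step 2: a simulation that learns the weights.* Let
$$q=\lceil2(1+\kappa)W^2\tau/\delta\rceil,\qquad h=\tau/q,\qquad S=\lceil T/h\rceil\le CTA^2.$$
Give each neuron a vector $\theta_i\in\mathbb R^N$, initially zero and never reset. Treat the keys $\mu=1,\dots,P$ in turn, starting each time from $\hat z(kh)=0$ for $k\le0$.

For $k=0,\dots,S-1$, put $a_j=\hat\phi_j(\hat z_j(kh-\tau))$ and do the following for each $i$. While
$$|\langle w_i-W\nabla\Phi(\theta_i),a\rangle|>\delta,$$
add $\pm a/A$ to $\theta_i$, using the sign of this inner product. Record the sum $\nu_{\mu ki}\in\mathbb Z$ of the signs used. Then put $\hat y_i=W\langle\nabla\Phi(\theta_i),a\rangle$ and
$$\hat z_i(kh+h)=\hat z_i(kh)+h\big(-\hat c_i\hat z_i(kh)+\hat y_i+\zeta_i^\mu\big).$$
By Lemma 1, every loop terminates, and over the entire simulation
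$$|\nu|_1\le M:=2NA^2\log(2N).$$
The header and $\nu$ suffice to replay the simulation, because each loop changes $\theta_i$ by $\nu_{\mu ki}a/A$.

*Step 3: the simulation is a disturbed trajectory.* Interpolate $\hat z$ linearly. We show by induction that it stays in $[-R,R]^N$, which also shows that Step 2 is well defined.

Suppose this holds up to time $kh$. All slopes up to time $kh+h$ then have modulus at most $\bar cR+W+2\le2W$. On $[kh,kh+h)$, the function $\hat z$ solves (6) with
$$
\begin{aligned}
d_i(t)={}&\big[c_i\hat z_i(t)-\hat c_i\hat z_i(kh)\big]+\big[\hat y_i-\langle w_i,a\rangle\big]\\
&+\big\langle w_i,\ a-\phi(\hat z(kh-\tau))\big\rangle\\
&+\big\langle w_i,\ \phi(\hat z(kh-\tau))-\phi(\hat z(t-\tau))\big\rangle .
\end{aligned}
$$
The four terms are bounded by $2\bar cWh+\delta$, $\delta$, $\delta$ and $2\kappa W^2h$. As $\bar c\le W$, the choice of $h$ gives $|d_i|\le4\delta$. The same bound holds on the earlier intervals. Extending $d$ by zero and applying (3), we obtain
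$$|\hat z(kh+h)-z^\mu|_\infty\le\beta(R_0,kh+h)+\gamma(4\delta).$$
By the definition of $R$, this closes the induction. It also gives $|\hat z(Sh)-z^\mu|_\infty\le1/4$. By (7), the record determines the table.

*Step 4: counting.* There are at most $\exp\big(CNA^2+H(NPS,M)\big)$ records. Since $NPS/M\le CTP/\log N$, this proves (4).

If half of all tables are storable, then $p=TP/\log N$ satisfies $p\le CX\log(2+p)$, where $X=\rho TA^2$. Hence $p\le CX\log X$, which gives (5). ∎

For a cascade, the equilibria can be reconstructed without following the transient. This gives a sharper bound.

**Proposition 2.** *Under A1–A2,*
$$P^*_{\rm casc}\le C\rho\log(2\rho)\,A^2\log(2+N/A^2).$$

*Proof.* Add to the header the ordering of the cascade, and numbers $\hat w_{ii}$ within $\delta$ of $w_{ii}$. There are now at most $\exp(CNA^2+N\log N)$ headers. Index the neurons in the recorded order.

One neuron at a time, we construct numbers $v_i^\mu\in[-R,R]$ with $|G_i^\mu(v_i^\mu)|\le8\delta$ for every $\mu$, where
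$$G_i^\mu(s)=-c_is+w_{ii}\phi_i(s)+\sum_{j<i}w_{ij}\phi_j(v_j^\mu)+\zeta_i^\mu .$$

Suppose this has been done for $j<i$. We first show that $G_i^\mu$ has a zero in $[-R,R]$. Give each neuron $j<i$ the constant history $v_j^\mu$ and the constant disturbance $-G_j^\mu(v_j^\mu)$, so that it stays at $v_j^\mu$. Give the other neurons zero history and zero disturbance. By (3), $|z(t)|_\infty\le R$ for all large $t$, and then
$$\dot z_i(t)=G_i^\mu(z_i(t))+w_{ii}\big[\phi_i(z_i(t-\tau))-\phi_i(z_i(t))\big].$$
Both $\dot z_i$ and the bracket have bounded integrals, so the time average of $G_i^\mu(z_i(t))$ tends to zero. This is impossible if the continuous function $G_i^\mu$ has no zero in $[-R,R]$.

Now apply Lemma 2 to $w_i$, with $a_j^\mu=\hat\phi_j(v_j^\mu)$ for $j<i$ and $a_j^\mu=0$ otherwise. Take $\lambda=2\log(24\rho)$ and $\ell=\lceil2\lambda A^2\rceil$, and record the resulting vectors $\nu^i$ and $\pi^i$.

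In $G_i^\mu$, replace $c_i,w_{ii},\phi_i$ by their header versions, and replace the sum by $(W/\ell)\langle\nu^i,a^\mu\rangle+\delta\pi^i_\mu$. The resulting function $\hat G_i^\mu$ is determined by the record. It is within $4\delta$ of $G_i^\mu$: the rounding of $c_i$, the rounding of $w_{ii}$, the rounding of the $\phi_j$, and Lemma 2 each contribute at most $\delta$. We can therefore select, by a fixed rule, a point $v_i^\mu$ with $|\hat G_i^\mu(v_i^\mu)|\le4\delta$. This completes the inductive step.

At the end, $v^\mu$ is an equilibrium of (6) under a constant disturbance of size at most $8\delta$. By (3), $|v^\mu-z^\mu|_\infty\le1/8$. By (7), the record determines the table.

It remains to count. Put $\vartheta=4e^{-\lambda}=(12\rho)^{-2}$. Using $\log y\le\sqrt y$, the logarithm of the number of choices of $(\pi^1,\dots,\pi^N)$ is at most
$$H(NP,\vartheta NP)\le\vartheta NP\log(9/\vartheta)\le3\sqrt\vartheta\,NP=Pm/4.$$
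If half of all tables are storable, it follows that
$$(Pm-1)\log2\le CNA^2+N\log N+NH(N,\ell)+Pm/4.$$
Since $H(N,\ell)\ge\max\{A^2,\log N\}$, we obtain $P\le C\rho H(N,\ell)$, which is the claim. ∎

## V. Designing scalable memories

### A. A cascade that attains the bound

Lemma 4 permits rows of weight about $1/\tau$, but such rows would ordinarily amplify disturbances by the same factor. The design avoids this in two ways. Stored equilibria lie on flat parts of the activation, so small deviations do not propagate. Large deviations are cut off by self-inhibition before they have time to grow.

**Proposition 3.** *There are an absolute constant $K$ and a fixed odd, bounded, nondecreasing activation $g$, satisfying A2 with $\kappa=1$, for which the following holds. Let $N^{-1/2}\le\tau_0\le1$, $2\le\rho\le3\tau_0^{-1/2}$ and $n=\lceil N/2\rceil$. Suppose that*
$$P\le\epsilon_0n,\qquad P\le\rho\log_2(\rho)\,\tau_0^{-2}\log(N/P).\tag{8}$$
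*Let the keys be independent uniform signs on the last $n$ neurons and zero elsewhere. With probability at least $1-2e^{-\epsilon_0\sqrt{nP}}$, every table is stored scalably by a cascade with $c_i=1$ and $g_j=g$. Estimate (3) holds for every $\tau\le\tau_0$, with*
$$\beta(r,t)=Kre^{-t},\qquad\gamma(r)=Kr.$$

*Proof.* Let $C_1=1+138C_0$, $\Gamma=C_1/\tau_0$ and $D=C_1+3$. Let $g$ be odd, equal to $0$ on $[0,D]$, equal to $1$ on $[D+1,\infty)$, and linear in between. We use three types of neuron, each with its own disturbance:
$$
\begin{aligned}
\text{input:}\quad&\dot x_j=-x_j+D+\tfrac12+\xi_j+d_j,\\
\text{limiter:}\quad&\dot y=-y-\Gamma g(y(t-\tau))+f(t)+d_y,\\
\text{its twin:}\quad&\dot{\tilde y}=-\tilde y-\Gamma g(y(t-\tau))+f(t)+D+\tfrac12+d_{\tilde y}.
\end{aligned}
$$
The *drive* $f$ will be an affine combination of delayed activations of earlier neurons. We shall arrange that $|f|\le\Gamma$ always, and that $f=\pm1$ at each stored equilibrium.

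At such an equilibrium, $2g(x_j)-1=\xi_j$, $y=f$ and $g(\tilde y)=(1+f)/2$. Moreover, $g$ is constant within distance $1/2$ of every equilibrium coordinate.

*Step 1: wiring.* Let $\Xi$ be the $P\times n$ matrix of keys, and assume the event of Lemma 3. Note that $\log(en/P)\ge\max\{1,\log(N/P)\}$. Write $a_j(t)=2g(x_j(t-\tau))-1$ for the input neurons, so that $|a(t)|_\infty\le3$.

If $\rho<256$, make output $i$ a limiter with drive $\langle w,a(t)\rangle$, where $\Xi w$ is column $i$ of the table. By (8) and Lemma 3, we can take $|w|_1\le46C_0/\tau_0$. Hence $|f|\le\Gamma$. This uses $n+m\le N$ neurons.

If $\rho\ge256$, we insert a sparsely active hidden layer. The benefit of sparse codes goes back to [16]. Let $B=2^p$ be the largest power of two not exceeding $\rho\log_2(\rho)/64$. Then $B>\rho\log_2(\rho)/128\ge\sqrt\rho$, so $p\ge\frac12\log_2\rho$.

Split the outputs into $\lceil m/p\rceil$ blocks of size at most $p$. For each block, group the indices $\mu$ by the word that the table prescribes on that block. Cut these groups into sets $J$ of size at most $\lceil P/B\rceil$. At most $2B$ sets per block are needed, and (8) gives
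$$|J|\le129\,\tau_0^{-2}\log(en/P).$$
By Lemma 3, the indicator vector of $J$ equals $\Xi w_J$ with $|w_J|_1\le12C_0/\tau_0$. Give $J$ a limiter and a twin $\tilde y_J$, with drive $2\langle w_J,a(t)\rangle-1$. This drive is bounded by $\Gamma$.

Make output $i$ a limiter with drive $\sum_J\eta_i^Jg(\tilde y_J(t-\tau))$. The sum runs over the sets of its block, and $\eta_i^J$ is the common value of $\eta_i^\mu$ on $J$. This drive equals $\eta_i^\mu$ at equilibrium, and its modulus is always at most $2B\le\rho^2/32\le\Gamma$.

The number of hidden neurons is at most $4B(m/p+1)\le N/8+\sqrt N$. Since $N\ge256$ and $m\le N/256$, all the neurons fit. In both cases, unused neurons are left isolated.

*Step 2: a global bound.* Fix a key. Let $z=x-x^\mu$, $r=\sup_{[-\tau,0]}|z|_\infty$ and $\Delta=\|d\|$.

Suppose a limiter has $y(t)>D+1$. Let $t'\ge0$ be the smallest time such that $y\ge D+1$ on $[t',t]$. Then $t'=0$ or $y(t')=D+1$. The quantity $f(s)-\Gamma g(y(s-\tau))$ is always at most $2\Gamma$, and it is nonpositive on $[t'+\tau,t]$. Variation of constants, with the symmetric argument for negative values, gives
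$$|y(t)|\le e^{-t}|y(0)|+D+1+2C_1+\Delta\qquad(t\ge0).$$
The difference $v=\tilde y-y-D-\frac12$ obeys $\dot v=-v+d_{\tilde y}-d_y$, and the input neurons are linear. Hence, for an absolute constant $C_2$,
$$|z(t)|_\infty\le C_2(re^{-t}+1+\Delta).\tag{9}$$

*Step 3: removing the constant term.* If $\Delta>1/4$, then (9) already has the required form.

If $r,\Delta\le1/4$, the solution of $\dot z=-z+d$ stays within $1/4$ of zero and changes no activation. By uniqueness it is the true solution, so $|z(t)|_\infty\le re^{-t}+\Delta$.

Now let $\Delta\le1/4<r$, and put $t_0=\log(4r)$. By (9), $|z(t)|_\infty\le2C_2$ for $t\ge t_0$. Call a neuron *settled* once its activation stays at its equilibrium value. When all neurons feeding an input or a twin have been settled for one delay, its deviation obeys $\dot z_i=-z_i+d_i$. After $t_0$, it then settles within a time bounded by an absolute constant.

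The same holds for a limiter whose drive is constantly $\pm1$ from some time $t_1\ge t_0$ on. Indeed, for $t\ge t_1+\tau$,
$$|y(t)-e^{-\tau}y(t-\tau)|\le(\Gamma+\tfrac54)\tau\le D-1.$$
If $|y(t)|>D-1$, then $y(t-\tau)$ has the sign of $y(t)$, and therefore
$$\tfrac{d}{dt}|y|\le-|y|+\tfrac54\le-\tfrac34.$$
So $y$ enters $[-D+1,D-1]$ within a bounded time and remains there.

Apply these observations to the inputs, the hidden limiters, their twins and the outputs, in that order. For an absolute constant $C_3$, we get $\dot z=-z+d$ from $t^*=t_0+C_3$ on. Thus $|z(t)|_\infty\le2C_2e^{t^*-t}+\Delta$ for $t\ge t^*$. For $t\le t^*$, the constant $1$ in (9) is at most $e^{t^*-t}$. Since $e^{t^*-t}=4e^{C_3}re^{-t}$, the proof is complete. ∎

**Remark 4.** For $\rho=2$, the proof needs $\tau\le\tau_0$ only on the self-loops of the outputs. These may be instantaneous, while the other links have any delay up to $1$. Taking $\tau_0=N^{-1/2}$ shows that fast local self-inhibition restores linear capacity. In particular, Proposition 1 would be false if self-loops were exempt from the delay.

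### B. The capacity law

**Corollary 1.** *Assume A1–A2, and fix $\beta(r,t)\ge Kre^{-t}$ and $\gamma(r)\ge Kr$. For large $N$ the following hold, with constants depending only on $\beta,\gamma,\bar c,\kappa$.*

*(i) If $\rho=2$ and $N^{-1/2}\le\tau\le1$, then*
$$\frac{\log(2N\tau^2)}{\tau^2}\asymp P^*_{\rm casc}\le P^*\lesssim\frac{\log(2/\tau)\log N}{\tau^2}.$$

*(ii) If $N^{-1/4}\le\tau\le1$ and $2\le\rho\le3\tau^{-1/2}$, then*
$$\frac{\rho\log\rho\,\log N}{\tau^2}\asymp P^*_{\rm casc}\le P^*\lesssim\frac{\rho\log(\rho/\tau)\log N}{\tau^2}.$$

*Proof.* Propositions 1 and 2 give the upper bounds. For the lower bounds, we check (8) with $\tau_0=\tau$.

In (i), put $y=2N\tau^2$ and $P=\lfloor\epsilon\tau^{-2}\log y\rfloor$. Then $P/N\le2\epsilon/\sqrt y$. For a small absolute $\epsilon$, this gives $P\le\epsilon_0n$ and $\log(N/P)\ge\frac12\log y$, so (8) holds.

In (ii), put $P=\lfloor\frac18\rho\log_2(\rho)\tau^{-2}\log N\rfloor$. For large $N$ we have $P\le\frac98N^{3/4}\log N\le N^{7/8}$, and (8) follows. ∎

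For $\rho=2$, the capacity is thus $\Theta(\log N)$ at any fixed delay. It is $N^{2a+o(1)}$ at $\tau=N^{-a}$, for $0\le a\le1/2$. Cascades reach linear capacity if and only if $\tau=O(N^{-1/2})$, and no wiring reaches it unless $\tau=O(N^{-1/2}\log N)$.

In (ii), the two sides have the same order when $\rho\ge\tau^{-a}$ for a fixed $a>0$. The factor $\log(\rho AT)$ in (5) therefore cannot be deleted.

## VI. Examples

Both examples are analytical and have $\rho=2$.

*1) A stable memory that cannot be made scalable.* Let $n$ be a power of two, let $N=2n$, and take as keys the rows of an $n\times n$ Hadamard matrix $\Xi$. Use linear activations and $c_i=1$, and give output $i$ the input weights $\Xi^T\eta_i/n$, where $\eta_i$ is column $i$ of the table. This network reproduces any table with $P=N/2$ and is exponentially stable for every delay. Delay alone therefore does not prevent linear capacity.

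Now fix $\tau$, and suppose that half of these tables can be stored by some networks satisfying A1–A2, with $\beta(r,t)=K_Nre^{-t}$, $\gamma(r)=K_Nr$ and $K_N\ge1$. We may take $A=O(K_N^4)$ and $T=O(\log 2K_N)$. Then (5) forces $K_N\ge N^{1/8-o(1)}$. At linear load, every such redesign has polynomially growing constants.

*2) Networks certified by [1].* For model (2) with smooth activations, the conditions of [1, Corollary 1] read
$$c_i\ge\bar\sigma,\qquad\sum_j|b_{ij}g_j'(x_j)|\le\underline\sigma<\bar\sigma\quad\text{for all }x.$$
Neither these conditions nor the equilibria involve $\tau$. A certified network therefore stores the same table at delay $1$, with $\beta$ and $\gamma$ depending only on $\bar\sigma$ and $\underline\sigma$. For fixed margins, and under A1–A2, Proposition 1 bounds the capacity by $O(\log N)$ at every delay.

This order is attained with $\tanh$. Take $P=\lfloor\log_2(N/2)\rfloor$ and $c_i=1$. Index input neurons by the words $s\in\{\pm1\}^P$, and set $\xi_s^\mu=s_\mu$. Feed output $i$, with weight $3/4$, from the neuron indexed by column $i$ of the table. The conditions hold with $\bar\sigma=1$ and $\underline\sigma=3/4$, and the output margin is $\frac34\tanh1>\frac12$.

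By Corollary 1, the conditions of [1] thus give the optimal dependence on $N$ at a fixed delay. For $N^{-1/4}\le\tau\le1$, they give up a factor of order $\tau^{-2}$.

## VII. Conclusions and discussion

For input-driven Hopfield memories whose links all carry the delay $\tau$, and under A1–A2, scalability limits what can be stored. With half of the neurons as outputs and $N^{-1/2}\le\tau\le1$, the attainable capacity is $\tau^{-2}$ up to logarithmic factors. We determined its exact order for cascades, and for arbitrary wiring at a fixed delay.

Two questions remain open. The first is whether longer feedback loops can beat cascades when $\rho=2$. Our bounds leave a gap of order $\log(2/\tau)$ for $\tau\ge N^{-1/4}$, which widens to $\log^2N$ at $\tau=N^{-1/2}$. The second is whether the factor $\tau^{-2}$ can be attained with $\tanh$, since our design relies on an activation with flat pieces.

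## Appendix

*Proof of Lemma 1.* Put $V(\theta)=\Phi(\theta)-\langle w,\theta\rangle/W$. Since $\Phi(\theta)\ge|\theta|_\infty$, we have $V\ge0$. Also $V(0)=\log(2N)$. The second derivative of $\Phi$ along $a_k$ is the variance of a random variable with values in $[-1,1]$, so it is at most $1$. With $\epsilon=\delta/W$, the hypothesis says that $\langle\nabla V(\theta_k),a_k\rangle<-\epsilon$. Taylor's formula gives $V(\theta_{k+1})\le V(\theta_k)-\epsilon^2/2$, and summing proves the claim. ∎

*Proof of Lemma 2.* Let $\nu$ be the sum of $\ell$ independent random vectors with values in $\{0,\pm e_1,\dots,\pm e_N\}$ and mean $w/W$. Put $Z_\mu=\langle w-(W/\ell)\nu,a^\mu\rangle$, and let $\pi_\mu$ be $Z_\mu/\delta$ rounded toward zero. Then $|Z_\mu-\delta\pi_\mu|\le\delta$. By Hoeffding's inequality,
$$\mathbb E|\pi_\mu|=\sum_{j\ge1}\mathbb P(|Z_\mu|\ge j\delta)\le\sum_{j\ge1}2e^{-\lambda j^2}\le4e^{-\lambda}.$$
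Some outcome therefore has $|\pi|_1\le4Pe^{-\lambda}$. ∎
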